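# Exactly Strategyproof Universal Approximators for Multi-Bidder Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two neural auction architectures are proposed that are exactly strategyproof, individually rational, and feasible for every value of their weights, with any number of bidders and items. Both are shown to be universal: they approximate the allocations and payments of every measurable strategyproof auction under every prior, including correlated, discrete, and singular priors. This settles the question of whether a multi-bidder architecture can be strategyproof by construction and still approach the optimal revenue. The result also proves an expressiveness property previously asserted for finite neural menus, and it yields an exactly strategyproof learner that is consistent for every prior. For log-Lipschitz densities and a fixed number of items, the required menu size is polynomial in the number of bidders and the inverse accuracy. No bound holds for all priors: with two bidders, two items, and values in $[0,1]$, every fixed menu size loses at least $1/20$ in revenue under some prior.

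## I. Introduction

Differentiable economics designs an auction by representing it as a neural network and training it on samples of the bidders' values [1]. The trained auction should never sell more than the supply. It should also be *strategyproof*, meaning that truthful bidding is a dominant strategy. Curry, Sandholm, and Dickerson [2] asked for an architecture that is exactly strategyproof, supports multiple bidders and items, and is rich enough to capture the optimal auction.

The standard architectures meet two of these requirements. RochetNet [1] and MenuNet [3] are strategyproof and expressive, but serve a single bidder. RegretNet [1] serves many bidders, but is only approximately strategyproof. Affine maximizer networks [2], [4] are exactly strategyproof, but represent a restricted family of auctions.

The closest work is GemNet [5], which gives each bidder a finite menu computed from the other bids. After training, mixed-integer programs adjust the prices so that the bidders' choices never conflict, and the adjusted auction is proven to be strategyproof. Expressiveness, however, is argued from the principle that every strategyproof auction has a menu representation [6]. The menus supplied by that principle may be infinite and discontinuous, and may rely on coordinated tie-breaking. To the author's knowledge, it has not been proven that finite neural menus can approach the optimal revenue while being feasible at every bid profile.

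In this study, the question is answered affirmatively. Each bidder's utility is represented by a parameterized max-affine (PMA) or parameterized log-sum-exp (PLSE) network, in the sense of Kim and Kim [7]. A rationing layer then enforces feasibility without affecting incentives. The resulting auctions are valid for all weights and approximate every strategyproof auction, with no assumption on the prior.

The main difficulty is that a discontinuous auction can be approximated only on most bid profiles, whereas feasibility must hold on all of them. It is overcome by approximating the allocation under *every* measure and then combining the approximations by a separation argument.

Section II fixes the model and reviews related results. Section III presents the architectures and their approximation, size, and learning guarantees. Section IV gives an example that rules out any prior-independent menu size, and Section V concludes. The longer proofs are in the appendices.

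## II. Preliminaries

The Euclidean, maximum, and sum norms are denoted by $|\cdot|$, $|\cdot|_\infty$, and $|\cdot|_1$. Vector inequalities are coordinatewise. For $1/\rho\in\mathbb N$, let $G_\rho:=\{0,\rho,2\rho,\dots,1\}^m$.

### A. Auctions

There are $n\ge2$ bidders. Bidder $i$ has a value $v_i\in V:=[0,1]^m$ and obtains utility $\langle v_i,x_i\rangle-p_i$ from a lottery $x_i$ at price $p_i$. A profile is written $v=(v_i,v_{-i})$.

The set $P\subset[0,1]^{nm}$ of feasible allocations is compact and convex, and contains the coordinate unit vectors. It is also downward closed: $0\le x'\le x\in P$ implies $x'\in P$. For additive bidders and $m$ items, $P$ is defined by $\sum_i x_{ij}\le1$ for all $j$. Unit-demand bidders add the constraints $\sum_jx_{ij}\le1$. Combinatorial auctions use one coordinate for each nonempty bundle.

The *load* of $x\ge0$ is $\gamma(x):=\min\{t\ge0:x\in tP\}$. It is convex, positively homogeneous, monotone, and at most $|x|_1$. Hence, for $x,x'\ge0$,

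$$
x\in P\iff\gamma(x)\le1,\qquad \gamma(x')\le\gamma(x)+|x'-x|_1. \tag{1}
$$

**Definition 1 (Admissible auction).** A Borel map $M=(x,p):V^n\to\mathbb R^{nm}\times\mathbb R^n$ is *admissible* if, for all $v\in V^n$, all $i$, and all $w\in V$:

- i) $x(v)\in P$;
- ii) $\langle v_i,x_i(v)\rangle-p_i(v)\ge\langle v_i,x_i(w,v_{-i})\rangle-p_i(w,v_{-i})$;
- iii) $0\le p_i(v)\le\langle v_i,x_i(v)\rangle$.

These are feasibility, strategyproofness, and individual rationality without subsidies. Excluding subsidies costs no revenue, since bidder $i$ can always be charged, in addition, the utility that she would obtain with value zero.

A *prior* $D$ is any Borel probability measure on $V^n$. The revenue is $\mathrm{Rev}_D(M):=\int\sum_ip_i\,dD$, and $\mathrm{OPT}(D)$ is its supremum over admissible auctions. The distance between two auctions at $v$ is

$$
d_v(M,M'):=\max\{|x(v)-x'(v)|_\infty,\ |p(v)-p'(v)|_\infty\}.
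$$

### B. Convex utilities

The following facts are standard [8]. For an admissible auction, let $u_i(v):=\langle v_i,x_i(v)\rangle-p_i(v)$. Condition ii) says that $x_i(v)$ is a subgradient of $u_i(\cdot,v_{-i})$ at $v_i$. This function is therefore convex and Lipschitz, and it vanishes at $0$ by iii). Integration along a ray gives

$$
p_i(v)=\langle v_i,x_i(v)\rangle-\int_0^1\langle v_i,x_i(tv_i,v_{-i})\rangle\,dt.
$$

Thus any two admissible auctions satisfy

$$
\sup_v d_v(M,M')\le 2m\sup_v|x(v)-x'(v)|_\infty. \tag{2}
$$

Conversely, let $U$ be convex on $V$, with a subgradient $z(w)\ge0$ at each $w$. If a bid $w$ receives $z(w)$ and pays

$$
\langle w,z(w)\rangle-U(w)+U(0), \tag{3}
$$

then the subgradient inequality gives ii) and iii).

### C. Related works and existing approximators

**Definition 2 (Strategyproof universal approximator).** A family $\mathcal F$ of admissible auctions is a *strategyproof universal approximator* if, for every admissible $M$, every prior $D$, and every $\epsilon>0$, some $\hat M\in\mathcal F$ satisfies $\int d_v(M,\hat M)\,dD<\epsilon$.

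Approximating each utility separately does not give such a family. Suppose that two bidders exchange two items when the profile crosses a surface. If their approximate utilities place that surface in slightly different positions, both demand the same item in between. The load there is close to $2$, however small the utility error is.

Several recent works are related. TEDI [9] learns menus through partially convex price networks and has an expressiveness guarantee, but, as far as the author knows, does not enforce a supply constraint shared by the bidders. Guo, Liu, and Conitzer [10] verify strategyproofness of trained networks for correlated single-parameter bidders. Jiang, Parkes, and Wang [11] compute revenue upper bounds for particular priors.

On the statistical side, the multi-bidder, multi-item learners of [12], [13] assume independent bidders and return approximately truthful auctions. Consistency under an arbitrary prior is studied in [14] for one buyer and one item.

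## III. Main Result

This section shows that i) the proposed auctions are admissible for all weights, ii) they are universal, iii) their menu size is explicitly bounded for log-Lipschitz densities, and iv) they can be learned consistently under every prior.

### A. Proposed auction networks

The parameters are lotteries $a_1,\dots,a_K\in[0,1]^m$, a temperature $T>0$, a mesh $h$ with $1/h\in\mathbb N$, and price networks $b_i:V^{n-1}\to\mathbb R^K$. Given the other bids $y$, the *score* of lottery $k$ for the bid $w$ is

$$
\ell_{ik}(w,y):=\langle a_k,w\rangle-b_{ik}(y).
$$

The first layer is a PMA or PLSE network [7] with constant slopes:

$$
U_i^{\rm PMA}:=\max_k\ell_{ik},\qquad U_i^{\rm PLSE}:=T\log\sum_k\exp(\ell_{ik}/T).
$$

The *demand* $z_i(w,y)$ is a subgradient of $U_i(\cdot,y)$ at $w$. For PMA, it is the first lottery of maximal score. For PLSE, it is the gradient, which is the softmax average of the lotteries.

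The second layer bounds the demand on the grid cell with lower corner $g\in G_h^n$:

$$
\bar z_i(g):=\begin{cases}\max\{a_k:\ \ell_{ik}(g)\ge U_i(g)-mh\}&\text{for PMA},\\ \exp(mh/T)\,z_i(g)&\text{for PLSE},\end{cases}
$$

where the maximum is coordinatewise. With $\bar z=(\bar z_1,\dots,\bar z_n)$, the *rationing factor* of bidder $i$ is the largest load that any of her bids could cause:

$$
c_i(y):=\max\Big\{1,\ \max_{w\in G_h}\gamma\big(\bar z(w,y)\big)\Big\},\qquad y\in G_h^{n-1}.
$$

Let $\lfloor\cdot\rfloor$ round each coordinate down to a multiple of $h$. With $y=\lfloor v_{-i}\rfloor$, the *PMA auction* or *PLSE auction* is

$$
\hat x_i(v):=\frac{z_i(v_i,y)}{c_i(y)},\qquad
\hat p_i(v):=\frac{\langle v_i,z_i(v_i,y)\rangle-U_i(v_i,y)+U_i(0,y)}{c_i(y)}. \tag{4}
$$

Truthful payments for softmax allocations go back to Huang and Kannan [15]. Scanning a grid of one bidder's bids while the others are fixed is also the basis of the price adjustment in [5].

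**Theorem 1 (Exactness).** *Every PMA or PLSE auction is admissible, for arbitrary maps $b_i$.*

*Proof.* Neither $y$ nor $c_i(y)$ depends on $v_i$. Hence Eq. (4) has the form of Eq. (3) for the convex function $U_i(\cdot,y)/c_i(y)$, which gives ii) and iii).

Replacing $\lfloor v_i\rfloor$ by $v_i$ raises every score by an amount in $[0,mh]$. Each softmax weight thus grows by a factor of at most $\exp(mh/T)$. Likewise, a lottery that is optimal at $v_i$ is within $mh$ of optimal at $\lfloor v_i\rfloor$. In both cases,

$$
z_i(v_i,\lfloor v_{-i}\rfloor)\le\bar z_i(\lfloor v\rfloor).
$$

Every factor $c_i(\lfloor v_{-i}\rfloor)$ is at least $c:=\max\{1,\gamma(\bar z(\lfloor v\rfloor))\}$. Therefore $0\le\hat x(v)\le\bar z(\lfloor v\rfloor)/c\in P$, which gives i). ∎

### B. Smoothing of auctions

Rationing is harmless when the demands are nearly feasible at every profile. This will be arranged by passing through the following class.

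**Definition 3 (Smooth auction).** Let $\Lambda\ge1$ and $W:=[-1/\Lambda,1+1/\Lambda]^m$. An admissible auction $(X,Q)$ is *$\Lambda$-smooth* if there are continuous functions $F_i:W\times V^{n-1}\to\mathbb R$ such that:

- i) $F_i$ is convex and differentiable in $v_i$;
- ii) $\nabla_{v_i}F_i$ is $\Lambda$-Lipschitz in the whole profile, with respect to the maximum norms;
- iii) $X_i=\nabla_{v_i}F_i$ on $V^n$.

**Theorem 2 (Feasible smoothing).** *Let $M$ be admissible, and let $C\subset V^n$ be a compact set such that the restriction $M|_C$ is continuous. For every $\epsilon>0$, there are $\Lambda\ge1$ and a $\Lambda$-smooth auction $M'$ with $d_v(M,M')<\epsilon$ for all $v\in C$.*

*Proof.* See Appendix A. ∎

The auction $M$ is only measurable outside $C$, while $M'$ is smooth and feasible everywhere.

### C. Universal approximation theorem

From now on, the price networks range over any class that is dense in the continuous maps $V^{n-1}\to\mathbb R^K$ for each $K$. ReLU networks are an example [16].

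**Theorem 3 (Uniform approximation).** *Let $M$ and $C$ be as in Theorem 2. For every $\epsilon>0$, there is a PMA auction $\hat M$ with $d_v(M,\hat M)<\epsilon$ for all $v\in C$. The same holds for PLSE auctions.*

*Proof.* See Appendix B. ∎

In particular, every continuous admissible auction is approximated uniformly on $V^n$.

**Corollary 3.1 (Universality under every prior).** *The PMA auctions and the PLSE auctions are both strategyproof universal approximators. For every prior $D$, the supremum of the revenue over either family equals $\mathrm{OPT}(D)$.*

*Proof.* Let $M$ be admissible. By Lusin's theorem, there is a compact set $C$ with $D(C)\ge1-\epsilon$ such that $M|_C$ is continuous. Take $\hat M$ from Theorem 3. Since $d_v(M,\hat M)\le m$ everywhere, the integral of this distance is at most $(1+m)\epsilon$. The revenues differ by at most $n(1+m)\epsilon$. ∎

The next corollary is the expressiveness property asserted in [5]. It involves neither rounding nor rationing.

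**Corollary 3.2 (Finite compatible menus suffice).** *For every prior $D$ and $\epsilon>0$, there are finite menus of fixed lotteries, priced by ReLU networks of the other bids, with the following properties. Each menu contains the empty lottery at price zero. At every profile, all combinations of utility-maximizing choices are feasible. Under every Borel tie-breaking rule, the revenue is at least $\mathrm{OPT}(D)-\epsilon$.*

*Proof.* See Appendix B. ∎

### D. Size and learning guarantees

**Theorem 4 (Size for log-Lipschitz densities).** *Suppose that $D$ has a positive density whose logarithm is $L$-Lipschitz with respect to $|\cdot|_\infty$. For $\epsilon\in(0,1)$, there are PMA and PLSE auctions with revenue at least $\mathrm{OPT}(D)-\epsilon$ and*

$$
K,\ |G_h|\le\big(nm(1+L)/\epsilon\big)^{cm},
$$

*where $c$ is an absolute constant. The lotteries, $T$, and $h$ depend only on $n,m,L,\epsilon$.*

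*Proof.* See Appendix C. ∎

The next result allows unbounded values. Definition 1 is then read with $V=[0,\infty)^m$, and $\mathrm{OPT}(D)$ may be infinite.

**Theorem 5 (Universal consistency).** *There is a rule that maps $N$ independent samples to an admissible auction $\hat M_N$ such that, for every Borel probability measure $D$ on $[0,\infty)^{nm}$,*

$$
\mathrm{Rev}_D(\hat M_N)\to\mathrm{OPT}(D)\quad\text{almost surely}.
$$

*Proof.* A PMA auction uses only the values of $b_i$ on a finite grid. The construction in Appendix B uses rational lotteries and tolerates small price errors. Hence Corollary 3.1 holds for the countable family of PMA auctions with rational data.

For $H\in\mathbb N$, rescale each such auction to $[0,H]^{nm}$ and extend it as follows. A bidder receives and pays nothing if any opponent bids outside $[0,H]^m$. If only her own bid is outside, she receives her favorite among the finitely many outcomes available to bids inside, with ties broken by index.

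Truthful bidding still selects the best available outcome, and one outcome is free. When some bid is outside, at most one bidder is served, so feasibility follows from downward closure. The extension is therefore admissible, and its total payment lies in $[0,nmH]$.

For any admissible auction, the revenue collected on $[0,H]^{nm}$ increases to its total revenue as $H\to\infty$. Applying Corollary 3.1 to the conditional priors shows that the extended auctions have supremum revenue $\mathrm{OPT}(D)$.

List them as $M_1,M_2,\dots$, with repetitions if needed, so that $M_k$ has $H\le k$. Let $\hat M_N$ maximize the empirical revenue among the first $\lceil N^{1/4}\rceil$. By Hoeffding's inequality, the probability that any of these empirical revenues is wrong by more than $N^{-1/8}$ is at most

$$
2\lceil N^{1/4}\rceil\exp\!\big(-N^{1/4}/(2n^2m^2)\big).
$$

This is summable in $N$, and the Borel–Cantelli lemma completes the proof. ∎

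Theorem 2 is the central step of this study, and its proof has two parts. First, each bidder is steered toward the prescribed allocation by a small quadratic penalty, a variable-center form of Moreau's regularization [17]. The center depends on her own bid, which slightly damages convexity. A small strongly convex term repairs the damage, an idea familiar from strongly truthful mechanisms [18]. Second, a separation argument in the style of Mazur's lemma produces a single approximation whose excess load is uniformly small.

**Remark 1 (Comparison to GemNet).** Evaluating Eq. (4) takes $O(n^2|G_h|)$ calls to the price networks and $n|G_h|$ evaluations of $\gamma$. For additive bidders, $\gamma(x)=\max_j\sum_ix_{ij}$. No Lipschitz estimate for the networks, integer program, or enumeration of the opponents' bids is needed. The PLSE auction is locally Lipschitz in its lotteries and prices, so gradient methods apply, and every iterate is admissible.

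**Remark 2 (Scope).** The optimal revenue is approached, not necessarily attained, and no claim is made that gradient descent finds the approximating weights. Theorem 4 bounds the menus and the rationing layer. The price networks may still have to fit $|G_h|^{n-1}$ input points.

## IV. Analytical Example

For one additive bidder with values in $[0,1]^m$, a menu of size $(m/\epsilon)^{O(m)}$ comes within $\epsilon$ of the optimal revenue under every prior [19]. It is natural to try to prove Corollary 3.1 by applying this result to each bidder. The following example shows that no such prior-independent bound exists for two bidders.

**Theorem 6 (No prior-independent menu size).** *Consider two additive bidders and two items. For every $K$, there is a finitely supported prior $D$ on $V^2$ such that*

$$
\mathrm{Rev}_D(M)\le\mathrm{OPT}(D)-\tfrac1{20}
$$

*for every admissible $M$ in which $x_1(\cdot,v_2)$ takes at most $K$ values for each $v_2$. The same bound holds for every PLSE auction with $K$ lotteries.*

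*Proof.* Let $N:=25\cdot2^K$, $\alpha:=1/200$, and $\beta:=\alpha/(16N^2)$. Define

$$
s(t):=\big(\tfrac14+\beta t^2,\ \alpha t\big),\qquad t_k:=\frac{k}{2N}.
$$

Under $D$, an index $k$ is uniform on $\{1,\dots,2N\}$ and $v_1=s(t_k)$. If $k$ is odd, then $v_2=(\frac12,0)$. If $k$ is even, then $v_2$ is $(\frac12,0)$ or $(1,0)$ with equal probability.

*A good auction.* Let $\chi_l=1$ for positive even $l$, and $\chi_l=0$ otherwise. When $v_2=(\frac12,0)$, offer bidder 1 the lotteries $(\chi_l,t_l)$ at prices $\chi_l/4+\alpha t_l^2/2$, for $0\le l\le2N$. Otherwise, offer her nothing. Her utility for entry $l$ at $s(t_k)$ is

$$
\beta t_k^2\chi_l+\tfrac\alpha2\big(t_k^2-(t_k-t_l)^2\big).
$$

Since $\beta<\alpha/(8N^2)$, she strictly prefers $l=k$.

When $v_1=s(t_k)$, offer bidder 2 the first item at price $\frac12$ for odd $k$ and at price $1$ for even $k$. Otherwise, offer him nothing. He buys when indifferent.

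Both bidders are served only when $v_1=s(t_k)$ with $k$ odd, and then bidder 1 receives none of the first item. The auction is therefore admissible, and

$$
\mathrm{OPT}(D)\ge\tfrac12\cdot\tfrac12+\tfrac14\cdot\tfrac14+\tfrac14\cdot1=\tfrac9{16}.
$$

*An upper bound.* For an admissible $M$, let $\zeta(t):=x_{11}(s(t),(\frac12,0))$. On the support of $D$, bidder 1 pays at most $x_{11}/4+2\alpha$. For odd $k$, the conditional revenue is thus at most

$$
\tfrac14\zeta(t_k)+2\alpha+\tfrac12\big(1-\zeta(t_k)\big)\le\tfrac12+2\alpha-\tfrac18\zeta(t_k).
$$

For even $k$, let $\omega,\omega'$ be bidder 2's shares of the first item at his low and high values, and let $q,q'$ be his payments. Conditions iii) and ii) give $q\le\omega/2$ and $q'\le\omega'-\omega+q$. Hence $q+q'\le\omega'$, and the conditional revenue is at most

$$
\tfrac12\big(\tfrac14\zeta(t_k)+\tfrac14(1-\omega')+\omega'\big)+2\alpha\le\tfrac12+2\alpha+\tfrac18\zeta(t_k).
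$$

Averaging over $k$ gives

$$
\mathrm{Rev}_D(M)\le\tfrac12+2\alpha+\frac{S}{16N},\qquad S:=\sum_{l=1}^N|\zeta(t_{2l})-\zeta(t_{2l-1})|. \tag{5}
$$

*Bounding $S$.* Suppose that the menu has at most $K$ entries. The utility difference between two distinct entries along $s(t)$ is a nonconstant polynomial of degree at most two. These polynomials have at most $K(K-1)\le2^K$ roots in total, and $\zeta$ is constant on every interval without a root. The intervals $[t_{2l-1},t_{2l}]$ are disjoint, so $S\le2^K$.

For a PLSE auction, the equation $\zeta(t)=\theta$ says that a linear combination of $K$ exponentials of quadratics vanishes. Unless $\zeta$ is constant, it has fewer than $2^K$ solutions by Lemma D.1. Each $\theta\in[0,1]$ therefore lies between $\zeta(t_{2l-1})$ and $\zeta(t_{2l})$ for at most $2^K$ indices $l$. Integration over $\theta$ again gives $S\le2^K$.

In both cases, Eq. (5) bounds the revenue by $\frac12+\frac1{100}+\frac1{400}=\frac9{16}-\frac1{20}$. ∎

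The menus in Theorem 6 may depend arbitrarily on the opponent's bid. Larger price networks therefore cannot compensate for a fixed menu size.

## V. Conclusion

Two multi-bidder auction architectures were constructed that are strategyproof and feasible for all weights and approximate every admissible auction under every prior. The key step was to show that a measurable auction can be smoothed without violating feasibility at any profile. This also established the expressiveness of finite compatible menus and gave a universally consistent learner. The menu size was bounded for log-Lipschitz densities and shown to be unbounded over all priors.

Two questions remain for future work: i) the sharp exponent in Theorem 4, and ii) the classes of priors for which small price networks suffice.

## Appendix A: Proof of Theorem 2

Let $\mathcal S$ be the set of tuples $F=(F_1,\dots,F_n)$ of $C^\infty$ functions on $\mathbb R^{nm}$ with the following property. For every $i$ and $y\in V^{n-1}$, the function $F_i(\cdot,y)$ is convex on $[-1,2]^m$, has nonnegative gradient on $V$, and vanishes at $0$. Define $M_F=(X,Q)$ by

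$$
X_i:=\nabla_{v_i}F_i,\qquad Q_i:=\langle v_i,X_i\rangle-F_i.
$$

The set $\mathcal S$ is convex, and $M_F$ is linear in $F$. By Eq. (3), $M_F$ satisfies conditions ii) and iii) of Definition 1, but it need not be feasible.

**Lemma A.1.** *Let $f$ be continuous and convex on a closed box $W$ with $V\subset W\subset[-1,2]^m$. Put $\pi_a:=\max_{w'\in W}\{\langle a,w'\rangle-f(w')\}$. If $z$ is a subgradient of $f$ at $w\in V$, then, for every $a\in\mathbb R^m$,*

$$
f(w)-2m|a-z|_\infty\le\langle a,w\rangle-\pi_a\le f(w).
$$

*Proof.* Taking $w'=w$ gives the upper bound. For the lower bound, the subgradient inequality gives

$$
\langle a,w'\rangle-f(w')\le\langle a,w\rangle-f(w)+\langle a-z,w'-w\rangle,
$$

and $|w'-w|_1\le2m$. ∎

**Lemma A.2.** *For every admissible $M$ and every Borel probability measure $\mu$ on $V^n$,*

$$
\inf_{F\in\mathcal S}\int d_v(M,M_F)\,d\mu=0.
$$

*Proof.* Fix $\epsilon\in(0,1)$ and a bidder $i$, and write $v=(w,y)$ with $w=v_i$. Polynomials are dense in $L^1$ and $L^2$ of every finite Borel measure on a cube. The parameters are chosen in the following order.

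1. Choose a polynomial map $\xi:\mathbb R^{nm}\to\mathbb R^m$ with $\int|\xi-x_i|^2d\mu\le\epsilon^2$. Put $q_a(v):=|a-\xi(v)|^2$.
2. Choose $B\ge1$ that bounds $q_a$, $|\nabla_wq_a|_\infty$, and the operator norm of $\nabla_w^2q_a$, for all $a\in[0,1]^m$ and $v\in[-1,2]^m\times V^{n-1}$. Put $\eta:=\epsilon/B$.
3. Choose $A:=G_\rho$ with $2m\rho\le\eta\epsilon^2$, and then $\tau>0$ with $\tau\log|A|\le\eta\epsilon^2$.
4. For $a\in A$, let $\pi_a(y):=\max_{w'\in V}\{\langle a,w'\rangle-u_i(w',y)\}$. This function is bounded. It is Borel because it equals the supremum over rational $w'$. Choose polynomials $\tilde\pi_a(y)$ such that $\Delta(y):=\max_a|\tilde\pi_a(y)-\pi_a(y)|$ satisfies $\int\Delta\,d\mu\le\eta\epsilon^2$.

Define

$$
\begin{aligned}
s_a(v)&:=\langle a,w\rangle-\tilde\pi_a(y)-\eta q_a(v),\\
\Phi(v)&:=\tau\log\sum_{a\in A}\exp\big(s_a(v)/\tau\big)+\epsilon\Big(\tfrac12|w|^2+\sum_jw_j\Big),\\
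F_i(v)&:=\Phi(w,y)-\Phi(0,y).
\end{aligned}
$$

*Shape.* Since $\eta B=\epsilon$, each function $s_a+\epsilon|w|^2/2$ is convex in $w$ on $[-1,2]^m$. Log-sum-exp is convex and monotone, and it commutes with adding a common term to its arguments. Hence $F_i$ is convex in $w$ on that box.

Let $\sigma_a$ be the softmax weights of $s_a/\tau$. On $V^n$,

$$
X_i=\sum_a\sigma_aa+R,\qquad R:=\epsilon(w+\mathbf 1)-\eta\sum_a\sigma_a\nabla_wq_a\in[0,3\epsilon]^m. \tag{6}
$$

Thus $X_i\ge0$, and $F_i$ meets the requirements of $\mathcal S$.

*Allocation error.* Given $v\in V^n$, take $a^*\in A$ with $|a^*-x_i(v)|_\infty\le\rho$. Lemma A.1 gives

$$
s_a\le u_i+\Delta-\eta q_a\quad(a\in A),\qquad s_{a^*}\ge u_i-\Delta-\eta\epsilon^2-\eta q_{a^*}. \tag{7}
$$

The sum $\sum_a\sigma_as_a$ equals the log-sum-exp term minus $\tau$ times the entropy of $\sigma$. It is therefore at least $s_{a^*}-\tau\log|A|$. Combining this with Eq. (7) and dividing by $\eta$ yields

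$$
\sum_a\sigma_aq_a\le q_{a^*}+\frac{2\Delta}{\eta}+2\epsilon^2\le2|x_i-\xi|^2+\frac{2\Delta}{\eta}+3\epsilon^2,
$$

where $2m\rho^2\le\epsilon^2$ was used. The integral of the right side is at most $7\epsilon^2$. By Jensen's inequality, $\int|\sum_a\sigma_aa-\xi|\,d\mu\le3\epsilon$. Together with Eq. (6) and the choice of $\xi$, this gives

$$
\int|X_i-x_i|_\infty\,d\mu\le7\epsilon.
$$

*Payment error.* Eq. (7), with $\eta q_{a^*}\le\epsilon$ and $\tau\log|A|\le\epsilon$, shows that $|\Phi-u_i|\le\Delta(y)+4m\epsilon$ at every point of $V^n$. This includes $(0,y)$, where $u_i=0$. Hence $\int|F_i-u_i|\,d\mu\le10m\epsilon$, and so

$$
\int|Q_i-p_i|\,d\mu\le17m\epsilon.
$$

Applying the construction to every bidder and letting $\epsilon\to0$ proves the lemma. ∎

*Proof of Theorem 2.* Assume that $C$ is nonempty, adding a point if necessary. For $F\in\mathcal S$, define on the compact set $Z:=C\times V^n$

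$$
\varphi_F(v,v'):=d_v(M,M_F)+\max\{\gamma(X(v'))-1,\,0\}.
$$

This function is continuous on $Z$, because $M|_C$ is continuous. It is also pointwise convex in $F$.

It is claimed that, for each $\delta>0$, some $F$ has $\max_Z\varphi_F<\delta$. Suppose not. In the space of continuous functions on $Z$, consider

$$
\mathcal A:=\{\psi:\ \psi\ge\varphi_F\text{ for some }F\in\mathcal S\},\qquad\mathcal B:=\{\psi:\ \max_Z\psi<\delta\}.
$$

These sets are nonempty, convex, and disjoint, and $\mathcal B$ is open. By the Hahn–Banach separation theorem and the Riesz representation theorem, there is a nonzero finite signed Borel measure $\lambda$ on $Z$ with

$$
\inf_{\psi\in\mathcal A}\int\psi\,d\lambda\ge\sup_{\psi\in\mathcal B}\int\psi\,d\lambda.
$$

The right side is finite and $\mathcal B$ contains every nonpositive continuous function, so $\lambda$ is nonnegative. Normalize it to a probability measure. The right side then equals $\delta$, and hence $\int\varphi_F\,d\lambda\ge\delta$ for all $F\in\mathcal S$.

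On the other hand, $M$ is feasible at every profile. By Eq. (1), the second term of $\varphi_F$ is at most $nm\,d_{v'}(M,M_F)$. If $\mu$ is the average of the two marginals of $\lambda$, then

$$
\int\varphi_F\,d\lambda\le2nm\int d_v(M,M_F)\,d\mu.
$$

Lemma A.2 makes the right side arbitrarily small. This contradiction proves the claim.

Take $F$ as in the claim, and let $M':=M_{F/(1+\delta)}$. Its load is at most $1$ everywhere, so it is admissible. It is $\Lambda$-smooth for large $\Lambda$, since $F$ is $C^\infty$. Every coordinate of $M$ lies in $[0,m]$, so $d_v(M,M')\le(1+m)\delta$ on $C$. Choosing $\delta<\epsilon/(1+m)$ completes the proof. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 3.2

Let $M'=(X,Q)$ be $\Lambda$-smooth, with $F_i$ and $W$ as in Definition 3. Given $\delta\in(0,1)$, put $\kappa:=\delta^2/(8\Lambda)$. Use the $K$ lotteries in $G_\rho$, where $2m\rho\le\kappa$. The functions

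$$
\pi_{ia}(y):=\max_{w\in W}\{\langle a,w\rangle-F_i(w,y)\}
$$

are continuous. Hence there are price networks with $|b_{ia}-\pi_{ia}|\le\kappa$ for all $i$ and $a$. The two lemmas below use this inequality only at the points $y$ where prices are evaluated.

**Lemma B.1.** *Let $(w,y)\in V\times V^{n-1}$. If the score of $a$ at $(w,y)$ is within $\kappa$ of the maximal score, then $|a-X_i(w,y)|_\infty\le\delta$.*

*Proof.* The argument $y$ is suppressed. By Lemma A.1, a grid point $a^*$ nearest to $X_i(w)$ satisfies $\langle a^*,w\rangle-\pi_{ia^*}\ge F_i(w)-\kappa$. The two price errors and the score gap add at most $3\kappa$, so $\langle a,w\rangle-\pi_{ia}\ge F_i(w)-4\kappa$. By the definition of $\pi_{ia}$,

$$
F_i(w')\ge F_i(w)+\langle a,w'-w\rangle-4\kappa\qquad(w'\in W).
$$

Take $w'=w\pm t\mathbf e_j\in W$, where $t=\delta/\Lambda$ and $\mathbf e_j$ is a coordinate vector. Smoothness gives $F_i(w')\le F_i(w)\pm tX_{ij}(w)+\Lambda t^2/2$. Therefore

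$$
|a_j-X_{ij}(w)|\le4\kappa/t+\Lambda t/2=\delta. \qquad ∎
$$

**Lemma B.2.** *Let $T:=\kappa/\log(K/\delta)$ and $h\le\delta T/m$. The resulting PMA and PLSE auctions satisfy $d_v(M',\hat M)\le14nm^2\delta$ for all $v\in V^n$.*

*Proof.* Since $K\ge17$, one has $T\le\kappa$. Thus $mh\le\kappa$ and $\Lambda h\le\delta$.

The lotteries whose scores are more than $\kappa$ below the maximum have total softmax weight at most $K\exp(-\kappa/T)=\delta$. By Lemma B.1, both architectures satisfy $|z_i-X_i|_\infty\le2\delta$. Accounting for the rounding gives

$$
|z_i(v_i,\lfloor v_{-i}\rfloor)-X_i(v)|_\infty\le3\delta.
$$

For PMA, Lemma B.1 gives $\bar z_i(g)\le X_i(g)+\delta\mathbf 1$. For PLSE, the bounds $\exp(mh/T)\le1+2\delta$ and $z_i\le\mathbf 1$ give $\bar z_i(g)\le X_i(g)+4\delta\mathbf 1$. Since $X(g)\in P$ for every $g$, Eq. (1) yields $1\le c_i\le1+4nm\delta$.

It follows that $|\hat x-X|_\infty\le3\delta+4nm\delta\le7nm\delta$ everywhere. Both auctions are admissible, so Eq. (2) applies. ∎

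*Proof of Theorem 3.* Take $M'$ from Theorem 2 with accuracy $\epsilon/2$. Apply Lemma B.2 with $14nm^2\delta\le\epsilon/2$. ∎

*Proof of Corollary 3.2.* By Theorem 2 and Lusin's theorem, as in Corollary 3.1, some smooth auction $(X,Q)$ has revenue at least $\mathrm{OPT}(D)-\epsilon/2$. Take ReLU price networks as above. For each $a\in G_\rho$, offer bidder $i$ the lottery $a/(1+nm\delta)$ at price

$$
\frac{b_{ia}(v_{-i})-\min_{a'}b_{ia'}(v_{-i})}{1+nm\delta}.
$$

These prices are again computed by a ReLU network. They are nonnegative, and one entry is free.

The utility-maximizing entries are those of maximal score. By Lemma B.1 and Eq. (1), every combination of them is feasible and lies within $(1+nm)\delta$ of $X(v)$. By Eq. (2), the price of any such entry is within $2m(1+nm)\delta$ of $Q_i(v)$.

Finally, add the empty lottery at price zero. Choosing it preserves feasibility by downward closure. Whenever it is optimal, the free entry above is also optimal, so the payment bound still holds. A sufficiently small $\delta$ completes the proof. ∎

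## Appendix C: Proof of Theorem 4

Let $M=(x,p)$ be admissible with revenue at least $\mathrm{OPT}(D)-\epsilon/3$. Put

$$
r:=\frac{\epsilon}{3nm(3nm+2L+4)},\qquad\theta:=1-3r,\qquad\Lambda:=\frac{nm}r.
$$

Let $Y$ be uniform on $V^n$, and define $\psi(v):=\theta v+r\mathbf 1+rY$. Then $\psi(v)\in V^n$ whenever $v\in[-r,1+r]^{nm}$. On this box, set

$$
F_i(v):=\theta^{-1}\,\mathbb E\,u_i(\psi(v)),\qquad X_i(v):=\mathbb E\,x_i(\psi(v)).
$$

The function $F_i$ is convex in $v_i$, with subgradient $X_i$. Also, $X(v)\in P$, since $P$ is closed and convex.

The laws of $\psi(v)$ and $\psi(v')$ are uniform on cubes of side $r$, so their total variation distance is at most $\Lambda|v-v'|_\infty$. Hence $F_i$ is continuous and $X_i$ is $\Lambda$-Lipschitz. Being a continuous subgradient, $X_i$ is the gradient. With payments $Q$ given by Eq. (3), the auction $M'=(X,Q)$ is therefore $\Lambda$-smooth.

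Since $F_i(0,v_{-i})\ge0$, $p_i\ge0$, and $\theta\ge1/2$, every $v\in V^n$ satisfies

$$
Q_i(v)\ge\theta^{-1}\,\mathbb E\big[p_i(\psi(v))-r\langle\mathbf 1+Y_i,x_i(\psi(v))\rangle\big]\ge\mathbb E\,p_i(\psi(v))-4mr.
$$

Let $f$ be the density of $D$, and draw $v$ from $D$. Because $|\psi(v)-v|_\infty\le2r$, the density of $\psi(v)$ is at most $\theta^{-nm}\exp(2Lr)f$. Its total variation distance from $D$ is thus at most

$$
1-\theta^{nm}\exp(-2Lr)\le(3nm+2L)r.
$$

The total payment of $M$ lies in $[0,nm]$, so

$$
\mathrm{Rev}_D(M')\ge\mathrm{Rev}_D(M)-nm(3nm+2L+4)r=\mathrm{Rev}_D(M)-\epsilon/3.
$$

Apply Lemma B.2 with $\delta:=\epsilon/(42n^2m^2)$, which loses at most another $\epsilon/3$. Take $1/\rho=\lceil2m/\kappa\rceil$ and $1/h=\lceil m/(\delta T)\rceil$. Both are bounded by fixed polynomials in $nm(1+L)/\epsilon$, and neither depends on $D$ except through $L$. Since $K=(1+1/\rho)^m$ and $|G_h|=(1+1/h)^m$, the theorem follows. ∎

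## Appendix D: Zeros of Exponential Sums

The following classical application of Rolle's theorem was used in Theorem 6 with $d=1$.

**Lemma D.1.** *Let $g=\sum_{k=1}^KR_k\exp(q_k)$, where the $R_k$ are real polynomials of degree less than $d$ and the $q_k$ are real polynomials of degree at most two. Then $g$ is identically zero or has fewer than $(2^K-1)d$ real zeros.*

*Proof.* The case $K=1$ is immediate. For $K>1$, differentiate $g\exp(-q_K)$ exactly $d$ times. The result has the same form, with $K-1$ terms and degrees less than $2d$.

If the result is identically zero, then $g\exp(-q_K)$ is a polynomial of degree less than $d$, and the claim holds. Otherwise, by induction and Rolle's theorem, $g$ has fewer than $d+(2^{K-1}-1)2d=(2^K-1)d$ zeros. ∎

## References

[1] P. Dütting, Z. Feng, H. Narasimhan, D. C. Parkes, and S. S. Ravindranath, "Optimal auctions through deep learning: Advances in differentiable economics," *J. ACM*, vol. 71, no. 1, 2024.

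[2] M. Curry, T. Sandholm, and J. Dickerson, "Differentiable economics for randomized affine maximizer auctions," in *Proc. IJCAI*, 2023.

[3] W. Shen, P. Tang, and S. Zuo, "Automated mechanism design via neural networks," in *Proc. AAMAS*, 2019.

[4] Z. Duan, H. Sun, Y. Chen, and X. Deng, "A scalable neural network for DSIC affine maximizer auction design," in *Proc. NeurIPS*, 2023.

[5] T. Wang, Y. Jiang, and D. C. Parkes, "GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning," in *Proc. ACM EC*, 2024, arXiv:2406.07428.

[6] P. J. Hammond, "Straightforward individual incentive compatibility in large economies," *Rev. Econ. Stud.*, vol. 46, no. 2, 1979.

[7] J. Kim and Y. Kim, "Parameterized convex universal approximators for decision-making problems," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, doi:10.1109/TNNLS.2022.3190198.

[8] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, no. 2, 1987.

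[9] Y. Ma *et al.*, "Learning truthful mechanisms without discretization," arXiv preprint, 2025.

[10] M. Guo, J. Liu, and V. Conitzer, "Extending Myerson's optimal auctions to correlated bidders via neural network interpolation," arXiv:2610.24240, 2026.

[11] Y. Jiang, D. C. Parkes, and T. Wang, "Duality for optimal multi-item, multi-bidder auction design: Revenue certificates through deep learning," arXiv:2606.10112, 2026.

[12] Y. A. Gonczarowski and S. M. Weinberg, "The sample complexity of up-to-ε multi-dimensional revenue maximization," *J. ACM*, vol. 68, no. 3, 2021.

[13] J. Brustle, Y. Cai, and C. Daskalakis, "Multi-item mechanisms without item-independence: Learnability via robustness," in *Proc. ACM EC*, 2020.

[14] S. Hanneke, A. Kalavasis, S. Moran, and G. Velegkas, "On the learning curves of revenue maximization," arXiv:2604.26922, 2026.

[15] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proc. IEEE FOCS*, 2012.

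[16] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[17] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[18] A. Fiat, A. Karlin, E. Koutsoupias, and A. Vidali, "Approaching utopia: Strong truthfulness and externality-resistant mechanisms," in *Proc. ITCS*, 2013.

[19] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *J. Econ. Theory*, vol. 183, 2019.
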